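# General Continual Release Under User-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of upgrading an arbitrary continual-release mechanism from event-level to user-level differential privacy (DP). Let $A$ be an event-level $\varepsilon_0$-DP mechanism that reads one sample per round. In each round, $k$ users supply samples from a distribution that may change arbitrarily and may depend on earlier outputs. Each user takes part in at most $m$ rounds. We construct an online mechanism that is user-level $(\varepsilon,\delta)$-DP on all inputs and reproduces the output distribution of $A$ with $k=\tilde O((1+\varepsilon_0\sqrt m)/\varepsilon)$, and we prove a matching lower bound. Group privacy would require $k\approx\varepsilon_0m/\varepsilon$. A general saving of $\sqrt m$ was previously known only for a single release from i.i.d. data. We also give a polynomial-time reduction for non-adaptive streams, and a reduction for Gaussian sum mechanisms that discards no samples.

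## 1 Introduction

Differential privacy under continual observation [DNPR10, CSS10] now has algorithms for counting, selection, optimization and online learning. Most of them protect a single event of the stream, although a person usually generates many events. George, Ramesh, Singh and Tyagi [GRST22] studied this gap for one problem, the continual estimation of a fixed Bernoulli mean. They showed that protecting all $m$ samples of a user multiplies the noise by about $\sqrt m$ rather than $m$. We show that this saving is available to every continual mechanism, even when the distribution changes in every round and reacts to the outputs.

### 1.1 Problem formulation and some heuristics

A mechanism $A$ reads a sample $z_t\sim P_t$ in round $t$ and publishes $y_t$. It is $\varepsilon_0$-DP with respect to one sample. We receive instead a batch of samples from $P_t$, held by at least $k$ users. Each user appears in at most $m$ batches, in an arbitrary pattern. We want to publish a sequence distributed like the output of $A$ while protecting each user's entire history.

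Handing $A$ a random sample from each batch and applying group privacy requires $k\approx\varepsilon_0m/\varepsilon$. One expects to do better, because the effects of $m$ independent samples should add up like a random walk.

The difficulty is that privacy must also hold for users whose data are not random. For a single release, one can inspect the whole data set before answering. For a fixed mean, one can find a rough estimate early and clip around it. Neither is possible here. A user may become influential long after outputs based on their data have appeared, and stopping or restarting at that moment would expose them.

### 1.2 Summary of contributions

**Main Result** (Corollary 3.4 and Theorem 5.1). *Let $\varepsilon_0\le1$ and let $\delta_0$ be sufficiently small. Every event-level $(\varepsilon_0,\delta_0)$-DP continual mechanism can be simulated online under user-level $(\varepsilon,\delta)$-DP with*
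$$k=\tilde O\Big(\frac{1+\varepsilon_0\sqrt m}{\varepsilon}\Big)$$
*users per round. For adaptively private mechanisms, this holds also when queries and distributions are chosen adaptively. The bound is optimal up to logarithmic factors for $10/m\le\varepsilon_0\le1$.*

Simulation means that the two transcripts are close in total variation, so accuracy guarantees of $A$ carry over. The privacy guarantee assumes nothing about the data, and it also hides the rounds in which a user took part. We prove two further results.

- **Polynomial time** (Theorem 3.3). For non-adaptive streams and $\varepsilon_0=\tilde\Theta(1/\sqrt m)$, the reduction is efficient, given the conditional output distributions of $A$.
- **No loss of samples for sums** (Theorem 4.1). Gaussian tree and matrix mechanisms can use every sample, with noise $\tilde O(\sqrt m/\varepsilon)$. This extends the rate of [GRST22], under approximate DP, to every time window of an arbitrarily drifting mean.

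### 1.3 Prior Work

Kalinin, Najar, Roth and Lampert [KNRL26] extend [GRST22] to matrix mechanisms and i.i.d. sub-Gaussian vectors. Dong, Luo and Yi [DLY23] treat particular user-level continual queries on worst-case data.

The closest general result is due to Ghazi, Kamath, Kumar, Manurangsi, Meka and Zhang [GKK+23]. They convert a single-release algorithm with item-level parameter about $\varepsilon^2/\sqrt m$ into a user-level one. Their conversion uses nearly all samples. It assumes i.i.d. data, needs the whole data set in advance, and is not efficient. Our Lemma 3.1 is a version of their Lemma 14, which builds on [CLN+16]; see also [RRST16]. Single-release results do not transfer automatically, since continual release can be polynomially harder [JRSS23] and adaptive inputs can be harder still [BGW26].

We use several known ideas. Testing stability under deletions comes from propose-test-release [DL09, KL23, GKK+23], which Jain, Smith and Wagaman [JSW24] adapted to graph streams. Steinke and Steinke [SS25] use a hitting number of evaluated subsets as a low-sensitivity score, following the shifted inverse mechanism [FDY22]. The weights in Theorem 4.1 follow FriendlyCore [TCK+22]. The main new step is a way to change the set of users in the middle of a run, together with a proof that the change is hidden.

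### 1.4 Organization

Section 2 fixes the model. Section 3 develops the two general reductions, and Section 4 treats sums and applications. Section 5 proves optimality, and Section 6 lists what remains open. The upper bounds are proved in the appendices.

## 2 Preliminaries

### 2.1 Problem setup

There are $T$ rounds and $n\ge2$ possible users. Let $m\le T$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and put
$$\Lambda=\lceil\log_2(64nT/(\delta\beta))\rceil.$$
The notation $\tilde O$ hides powers of $\Lambda$, and $C$ denotes a sufficiently large absolute constant. All spaces are standard Borel, and outputs have densities with respect to fixed reference measures.

We describe $A$ by its conditional densities $a_t(y_t\mid z_{\le t},y_{<t})$. Any internal state is integrated out, and the densities are fixed arbitrarily on impossible histories.

A *stream* $x=(B_1,\dots,B_T)$ consists of batches, each a list of pairs (user, item). For $S\subseteq[n]$, let $x[S]$ be the input to $A$ whose $t$-th entry is the first item of $B_t$ owned by a member of $S$. A fixed default item is used if there is none. The likelihood of a transcript is
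$$\ell_S(y_{\le t})=\prod_{s\le t}a_s(y_s\mid x[S]_{\le s},y_{<s}).$$
Two numbers are *$\gamma$-close* if both are positive and their ratio lies in $[e^{-\gamma},e^\gamma]$.

**Definition 2.1.** A pattern of user labels is *$(k,m)$-regular* if each batch contains at least $k$ distinct users and each user appears in at most $m$ batches.

A mechanism $M$ *$(k,m,\beta)$-simulates* $A$ if the following holds for every such pattern and all $P_1,\dots,P_T$. When the items of $B_t$ are drawn independently from $P_t$, the transcript of $M$ is within total variation $\beta$ of the transcript of $A$ on independent inputs $z_t\sim P_t$.

### 2.2 Differential privacy

Write $\mu\approx_{\varepsilon,\delta}\nu$ if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for all events $E$. *Event-level* DP requires this of the transcripts on inputs that differ in one item. *User-level* DP requires it for streams that become equal after deleting all pairs of one user.

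In the *adaptive model* [JRSS23], each round may also carry a public query, which we suppress in the notation. After seeing $y_{<t}$, an adversary chooses the query and the round-$t$ inputs of both neighboring streams. In Definition 2.1, the query and $P_t$ may likewise depend on $y_{<t}$. It suffices to consider deterministic strategies.

We fix the differing user, or event, in advance. Letting the adversary choose the user adaptively multiplies $\delta$ by at most $n$, as one sees by partitioning transcripts according to that user.

**Lemma 2.2.** *If a mechanism is user-level $(3,\delta)$-DP, then first retaining each user independently with probability $q=\varepsilon/25$ makes it user-level $(\varepsilon,\delta)$-DP. This holds in both models.*

*Proof.* Let $\mu_0$ be the output law when the differing user is not retained. On either stream, an event $E$ has probability at least $(1-q)\mu_0(E)$ and at most $(1-q+qe^3)\mu_0(E)+q\delta$. Finally, $qe^3/(1-q)\le\varepsilon$. ∎

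### 2.3 Threshold monitor and online hitting sets

The *monitor* reads numbers $\lambda_1,\lambda_2,\dots$ and stops at the first $t$ with $\lambda_t+\xi_t\ge7\Lambda+\xi_0$. Here $\xi_0\sim\mathrm{Lap}(2)$ and $\xi_t\sim\mathrm{Lap}(4)$ are independent. Let $h(t)$ be the probability that exactly $t$ rounds pass without a stop.

**Lemma 2.3.** *(a) If two input sequences differ by at most $\Delta$ in each entry, then $h(t)\le e^\Delta h'(t)$ for all $t$.*

*(b) Except with probability $\delta\beta/4$, the monitor never stops on the value $0$ and always stops on a value of at least $13\Lambda$.*

Part (a) is the privacy of AboveThreshold [DR14, Theorem 3.23]. Part (b) holds when $|\xi_0|\le2\Lambda$ and all $|\xi_t|\le4\Lambda$, which fails with probability at most $(T+1)e^{-\Lambda}$.

The *fractional hitting number* of a family of nonempty subsets of $[n]$ is the least total weight of a nonnegative vector that gives each set weight at least $1$.

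**Lemma 2.4** ([AAA+09, Lov75]). *Let $S_1,\dots,S_R\subseteq[n]$ be given, and let nonempty sets among them be requested online. A deterministic polynomial-time algorithm maintains a growing set $D$ that meets every requested set. At all times, $|D|=O(\lambda\log(2n)\log^2(2R))$, where $\lambda$ is the fractional hitting number of the requests so far.*

This combines the $O(\log(2n)\log(2R))$-competitive algorithm for online set cover with the integrality gap $1+\ln R$.

## 3 Algorithm

**A wishful scenario: all data are random.** Suppose we run $A$ on $x[S]$, where $S$ has several members in every batch. Removing one user from $S$ replaces at most $m$ inputs by independent copies. The next lemma, proved in Appendix A, shows that this changes the log-likelihood by only about $\varepsilon_0\sqrt m$.

**Lemma 3.1.** *Let $g(y\mid z)$ be the output density of an event-level $(\varepsilon_0,\delta_0)$-DP mechanism. Let $Z$ have independent coordinates, and obtain $Z'$ by resampling a fixed set of at most $m$ of them. Let $Y\sim g(\cdot\mid Z)$ and $0<\gamma\le1$. Then $g(Y\mid Z)$ and $g(Y\mid Z')$ are $\gamma$-close except with probability*
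$$\frac{10m\delta_0}{\varepsilon_0}+10\exp\Big(-\frac{\gamma^2}{32m\varepsilon_0^2}\Big).$$

**Designing for worst-case streams: switching in mid-run.** When some users become too influential, we remove them and draw the next output from the conditional law of $A$ on the remaining users, given the outputs already published. We stop only when many removals are needed.

Neighboring streams may lead to different removals at different times. The proofs therefore compare both runs with a run from which both sets of users are absent. Each switch costs a little privacy, so we must also keep the number of switches small.

**Adaptive streams: Algorithm 1.** Let $\mathcal D$ be the family of sets of at most $43\Lambda$ users. Call a set *small* if it has at most $14\Lambda$ users. Put
$$\gamma=\frac1{500\Lambda^2},\qquad \eta=\frac{\delta}{8T|\mathcal D|^2}.$$
Write $\ell_{-D}$ for $\ell_{[n]\setminus D}$, and write $a_{-D}$ for the corresponding conditional density of the current output.

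A set $D\in\mathcal D$ is *trusted in round $t$* if it was trusted in all earlier rounds and, for all $E,E'\in\mathcal D$ containing $D$:

- **(T1)** $\ell_{-E}(y_{<t})$ and $\ell_{-E'}(y_{<t})$ are $\gamma$-close.
- **(T2)** For $y_t\sim a_{-E}$, the numbers $\ell_{-E}(y_{\le t})$ and $\ell_{-E'}(y_{\le t})$ are $\gamma$-close with probability at least $1-\eta$.

> **Algorithm 1.** Retain each user with probability $\varepsilon/25$ and discard the data of the others. Put the small sets in a secret, uniformly random order. In round $t$:
>
> 1. Let $\lambda_t$ be the least size of a trusted small set, or $14\Lambda$ if there is none.
> 2. Give $\lambda_t$ to the monitor. If it stops, output $\bot$ from now on.
> 3. Let $D_t$ be the first trusted small set, or $\emptyset$ if there is none. Output $y_t\sim a_{-D_t}$.

The random order, a standard device in online learning, keeps the expected number of switches at $O(\log|\mathcal D|)$. The following theorem is proved in Appendix B.

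**Theorem 3.2.** *In the adaptive model, Algorithm 1 is user-level $(\varepsilon,\delta)$-DP for every $A$. It $(k,m,\beta)$-simulates every event-level $(\varepsilon_0,\delta_0)$-DP mechanism $A$ when*
$$k\ge\frac{C\Lambda}\varepsilon,\qquad \varepsilon_0\le\frac1{C\sqrt{m\Lambda^7}},\qquad \delta_0\le2^{-C\Lambda^2}.$$

**Polynomial time: Algorithm 2.** Algorithm 1 examines $n^{O(\Lambda)}$ sets. On non-adaptive streams, we replace this search with simulated runs on random sets of users. For a large absolute integer $C_1$, now put
$$L=C_1\Lambda^4,\quad p=\frac1{6L},\quad \gamma=\frac1\Lambda,\quad \eta=\frac\delta{300L},\quad R=\Big\lceil\frac{10L\Lambda}\eta\Big\rceil.$$

A *probe* on a set $S$ consists of independent, unpublished runs of $A$. For each $v\in S$ it has one run on $x[S]$ and one on $x[S\setminus\{v\}]$. The probe has *failed by round $t$* if, for some $v$, one of these two runs has a prefix of length at most $t$ on which $\ell_S$ and $\ell_{S\setminus\{v\}}$ are not $\gamma$-close.

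> **Algorithm 2.** Retain each user with probability $\varepsilon/25$ and discard the data of the others. Draw secret independent sets $S,S_1,\dots,S_R\subseteq[n]$, each containing each user independently with probability $p$. In round $t$:
>
> 1. Advance a probe on each $S_i$ by one round. Let $\lambda_t$ be the fractional hitting number of the sets whose probes have failed.
> 2. Give $\lambda_t$ to the monitor. If it stops, output $\bot$ from now on.
> 3. Request the newly failed sets in Lemma 2.4, and let $D_t$ be the resulting set.
> 4. Output $y_t\sim a_t(\cdot\mid x[S\setminus D_t]_{\le t},y_{<t})$.

The linear program in step 1 has sensitivity one, although the set $D_t$ need not be stable at all. The following theorem is proved in Appendix C.

**Theorem 3.3.** *On non-adaptive streams, Algorithm 2 is user-level $(\varepsilon,\delta)$-DP for every $A$. It $(k,m,\beta)$-simulates every event-level $(\varepsilon_0,\delta_0)$-DP mechanism $A$ when*
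$$k\ge\frac{C\Lambda^5}\varepsilon,\qquad \varepsilon_0\le\frac1{C\sqrt{m\Lambda^3}},\qquad \delta_0\le2^{-C\Lambda}.$$
*In each round it samples from or evaluates $a_t$ at most $\tilde O(n/\delta)$ times. Its remaining work is polynomial in the input size, $n$, $1/\delta$ and $\Lambda$.*

This access to $a_t$ is available for mechanisms that add Laplace or Gaussian noise to efficiently computed quantities, once the noisy values are included in the transcript.

**Arbitrary event-level parameters.** Subsampling extends Theorem 3.2 to larger $\varepsilon_0$.

**Corollary 3.4.** *In either model, let $A$ be event-level $(\varepsilon_0,\delta_0)$-DP with $\varepsilon_0\le1$ and $\delta_0\le2^{-C\Lambda^2}$. Then a user-level $(\varepsilon,\delta)$-DP online mechanism $(k,m,\beta)$-simulates $A$ with $k=\tilde O((1+\varepsilon_0\sqrt m)/\varepsilon)$.*

*Proof.* Let $j=1+\lceil C\varepsilon_0\sqrt{m\Lambda^7}\rceil$. Define $A^+$ to spend $j$ rounds on each round of $A$. It reads $j$ items and passes a uniformly random one to $A$.

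Consider a change of one item. Let $\mu_1,\mu_1'$ be the two output laws when that item is chosen, and let $\mu_0$ be the law when it is not. For every event $E$,
$$\mu_1(E)\le\mu_1'(E)+(e^{\varepsilon_0}-1)\min\{\mu_0(E),\mu_1'(E)\}+\delta_0.$$
Hence $A^+$ is $(2\varepsilon_0/j,\delta_0)$-DP.

Assign each user a uniformly random class in $[j]$, and split each batch by class. This preserves neighbors and the bound $m$. Let $k$ be a large enough multiple of $j\Lambda/\varepsilon$. By a Chernoff bound, every part has at least $k/(2j)$ users, except with probability $\beta/2$. Apply Theorem 3.2 to $A^+$ with error $\beta/2$. The horizon $jT$ changes $\Lambda$ by only a constant factor. ∎

## 4 Extensions

**Online learning.** Let the items be loss vectors in $[0,1]^d$. Asi, Koren, Liu and Talwar [AKLT24] achieve event-level expected regret $\tilde O(\sqrt T+T^{1/3}\varepsilon_0^{-2/3})$ on oblivious sequences, where we also hide powers of $\log d$.

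Theorem 3.2 with $\beta=1/(2T)$ gives user-level expected regret $\tilde O(\sqrt T+(mT)^{1/3})$ against arbitrarily changing mean losses, using $\tilde O(1/\varepsilon)$ users per round. This is sublinear even if the same users appear in every round. At the same batch size, group privacy gives $T^{1/3}m^{2/3}$, which is then vacuous.

**Sums without loss of samples.** The general reductions give $A$ one sample from each batch. For Gaussian sum mechanisms we can use them all. The proof is in Appendix D.

**Theorem 4.1.** *Fix a public $(k,m)$-regular pattern in which each batch has one item from each of exactly $k\ge C\Lambda^2/\varepsilon$ users. Let fixed vector-valued maps $\phi_{t,s}$, for $s\le t$, satisfy $\sum_{t\ge s}\|\phi_{t,s}(z)\|_2^2\le1$ for all $s$ and $z$. Let $\sigma\ge C\Lambda\sqrt m/\varepsilon$.*

*There is an online mechanism, polynomial-time given these maps, that is $(\varepsilon,\delta)$-DP under replacement of all items of a user. For independent items with arbitrary round distributions $P_t$, its transcript is within total variation $\beta$ of*
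$$y_t=\sum_{s\le t}\sum_{z\in B_s}\phi_{t,s}(z)+\mathcal N(0,\sigma^2I),\qquad t\in[T].$$

For example, let the items lie in the unit ball of $\mathbb R^d$. Let $\phi_{t,s}(z)$ contribute $z/\sqrt\Lambda$ to each dyadic interval that contains $s$ and ends at $t$. Every window of rounds is a union of at most $2\Lambda$ dyadic intervals. So with probability $1-2\beta$, simultaneously for all windows, we estimate the average population mean over a window holding $w$ samples with Euclidean error
$$\tilde O\Big(\frac1{\sqrt w}+\frac{\sqrt{dm}}{\varepsilon w}\Big).$$

**One sample at a time.** In [GRST22], i.i.d. samples arrive singly, in an arbitrary public order. Keep the first $m$ samples of each user, and close a batch whenever $k$ distinct users have a sample waiting. Fewer than $km$ kept samples are ever left waiting, so all our results apply to that model.

Let $M_t$ be the largest contribution among the first $t$ samples. Run the estimator above for each dyadic value of $m$, splitting the privacy budget, and report the copy with $M_t\le m<2M_t$. Its error is $\tilde O(1/\sqrt t+\sqrt{dM_t}/(\varepsilon t))$ whenever $t\ge4kM_t$. For $d=1$, this matches the rate and the diversity condition of [GRST22] up to logarithms.

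## 5 Lower Bound

**Theorem 5.1.** *Let $10/m\le\varepsilon_0\le1$, $\delta\le\varepsilon/(100\sqrt m)$ and $\beta\le\varepsilon_0/40$. There is an event-level $(\varepsilon_0,0)$-DP mechanism $A$ with $T=m$ and the following property. If a user-level $(\varepsilon,\delta)$-DP mechanism $M$ on $n\ge k$ users $(k,m,\beta)$-simulates $A$, then*
$$k\ge\frac1\varepsilon\max\Big\{1,\frac{\varepsilon_0\sqrt m}{17}\Big\}.$$
*This holds even if $M$ sees the whole stream in advance.*

*Proof.* Let the same $k$ users supply one item each in every round. We give a mechanism for each term, and take the one for the larger term.

*First term.* Let $A$ read bits and finally output their sum plus $\mathrm{Lap}(1/\varepsilon_0)$. The final output of $M$ exceeds $m/2$ with probability at most $0.03$ on the all-zero stream, and at least $0.97$ on the all-one stream. If $k\le1/\varepsilon$, group privacy gives $0.97\le0.03e+ek\delta<0.11$, a contradiction.

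*Second term.* We use the fingerprinting argument of [DSS+15]. Let $A$ apply $\varepsilon_0$-randomized response to each $z_t\in\{\pm1\}$. Then $\mathbb E[y_t\mid z_t]=\rho z_t$, where $\rho=\tanh(\varepsilon_0/2)\ge\varepsilon_0/3$.

Draw $\mu$ uniformly from $[-1,1]^m$, and let $P_t$ have mean $\mu_t$. Let $X_u$ be the data of user $u$. Let $Y$ be the transcript of $M$, with entries outside $\{\pm1\}$ replaced by $0$. Simulation gives
$$\mathbb E\langle Y,\mu\rangle\ge\rho m/3-2\beta m\ge\varepsilon_0m/17.$$
Differentiating the product law gives
$$(1-\mu_t^2)\,\partial_{\mu_t}\mathbb E[Y_t\mid\mu]=\mathbb E\Big[Y_t\sum_u(X_{u,t}-\mu_t)\,\Big|\,\mu\Big].$$
Put $Z_u=\langle Y,X_u-\mu\rangle$. Integration by parts yields $\sum_u\mathbb EZ_u=2\,\mathbb E\langle Y,\mu\rangle$.

Define $Z_u'$ in the same way, but compute $Y$ with an independent copy of user $u$'s data. Then $\mathbb EZ_u'=0$ and $\mathbb E|Z_u'|\le\sqrt m$. Both variables are bounded by $2m$ in absolute value. Privacy, applied to their positive and negative parts, gives
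$$\mathbb EZ_u\le\sinh(\varepsilon)\sqrt m+4m\delta\le2\varepsilon\sqrt m.$$
Hence $k\varepsilon\sqrt m\ge\varepsilon_0m/17$. ∎

## 6 Discussion

Corollary 3.4 and Theorem 5.1 determine, up to logarithms, how many users per round a general reduction needs. We have not optimized those logarithms, and our guarantees are for approximate rather than pure DP.

Two questions remain. The first is whether adaptive streams admit a polynomial-time reduction. The second concerns streams in which many consecutive rounds share a distribution. There, passing only one sample in $\tilde O(1/\varepsilon)$ to $A$ can be wasteful for small $\varepsilon$. Theorem 4.1 removes this loss for sums, and we do not know how to remove it for all mechanisms.

## A A Useful Inequality: Proof of Lemma 3.1

Assume $m\varepsilon_0^2\le\gamma/4$, since otherwise the bound exceeds $1$. In particular, $\varepsilon_0\le1/2$. Put $\xi=\exp(-\gamma^2/(32m\varepsilon_0^2))$.

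Swapping $Z_t$ and $Z_t'$ preserves the joint law. We may therefore fix the pairs and let uniform signs $\sigma\in\{\pm1\}^m$ decide which entries go to $Z$, adding unused signs if needed. Then $Z=z^\sigma$ and $Z'=z^{-\sigma}$.

For each $y$, let $g_i=\mathbb E[g(y\mid z^\sigma)\mid\sigma_{\le i}]$. Write $g_i=g_{i-1}(1+\sigma_i\theta_i)$, where $\theta_i\in[-1,1]$ depends only on $(y,\sigma_{<i})$. Let $\mathbb P$ be the law of $(\sigma,Y)$, and let $\mathbb Q$ be the product of its marginals. On events determined by $(Y,\sigma_{\le i})$, the density of $\mathbb P$ with respect to $\mathbb Q$ is
$$W_i=\prod_{j\le i}(1+\sigma_j\theta_j).$$

For fixed $\sigma_{<i}$, the densities $g_{i-1}(1\pm\theta_i)$ are $(\varepsilon_0,\delta_0)$-indistinguishable. Also, $(1+\theta)-e^{\varepsilon_0}(1-\theta)\ge\varepsilon_0$ whenever $\theta>\varepsilon_0$. Applying privacy to the events $\{\theta_i>\varepsilon_0\}$ and $\{\theta_i<-\varepsilon_0\}$ gives
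$$\mathbb P(|\theta_i|>\varepsilon_0)\le2\delta_0/\varepsilon_0.$$

Let $\nu$ be the first $i$, if any, with $|\theta_i|>\varepsilon_0$ or $|\ln W_i|>\gamma/2$. Let $\mathcal E_1$ be the event that $\nu$ exists and $|\theta_\nu|>\varepsilon_0$. Let $\mathcal E_2$ be the event that $\nu$ exists and $|\theta_\nu|\le\varepsilon_0$.

The event $\mathcal E_1\cap\{\nu=i\}$ is determined by $(Y,\sigma_{<i})$, and $W_{i-1}\ge1/2$ on it. Hence
$$\mathbb P(\mathcal E_1)\le2m\delta_0/\varepsilon_0,\qquad \mathbb Q(\mathcal E_1)\le4m\delta_0/\varepsilon_0.$$

For $|s|\le1/2$ we have $|\ln(1+s)-s|\le s^2$. So on $\mathcal E_2$, $|\sum_{j\le\nu}\sigma_j\theta_j|>\gamma/4$. Under $\mathbb Q$, the terms $\sigma_j\theta_j\mathbf 1[j\le\nu,\ |\theta_j|\le\varepsilon_0]$ are martingale differences bounded by $\varepsilon_0$. Azuma's inequality gives $\mathbb Q(\mathcal E_2)\le2\xi$. Since $W_\nu\le3$ on $\mathcal E_2$, we also get $\mathbb P(\mathcal E_2)\le6\xi$.

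Let $\mathcal G=\{|\ln W_m|\le\gamma/2\}$, so that $\mathcal G^c\subseteq\mathcal E_1\cup\mathcal E_2$. The two likelihoods are $\gamma$-close if both $(\sigma,Y)$ and $(-\sigma,Y)$ lie in $\mathcal G$. Now $W_m\le2$ on $\mathcal G$, and $\mathbb Q$ is invariant under $\sigma\mapsto-\sigma$. The failure probability is therefore at most
$$\mathbb P(\mathcal G^c)+2\,\mathbb Q(\mathcal G^c)\le10m\delta_0/\varepsilon_0+10\xi.\qquad∎$$

## B Adaptive Streams: Proof of Theorem 3.2

**Privacy.** By Lemma 2.2, it suffices to prove $(3,\delta)$-DP without the retention step. Fix a deterministic adversary and the differing user $u$. Primes refer to the second stream. Both round-$t$ batches, and hence the trusted sets, are functions of $y_{<t}$. Given the transcript, they do not depend on the secret order.

Supersets in $\mathcal D$ of trusted sets are trusted, and $\ell_{-E}=\ell'_{-E}$ whenever $u\in E$. So if a small set $D$ is trusted for one stream, then $D\cup\{u\}$ is trusted for both. Thus $|\lambda_t-\lambda_t'|\le1$ along every transcript.

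Let $f$ and $f'$ be the transcript densities when the monitor is ignored. Call $y_{\le t}$ *tame* if the following hold for every $r\le t$.

- **(a)** $\lambda_r<13\Lambda$.
- **(b)** If small sets $D$ and $D'$ are trusted in round $r$ for the first and second stream respectively, then $\ell_{-D}(y_{\le r})$ and $\ell'_{-D'}(y_{\le r})$ are $2\gamma$-close.

*Step 1: the released transcript is usually tame.* Run on the first stream. Fix the order and a history $y_{<r}$ with $\lambda_r<13\Lambda$, so that $D_r$ is trusted. For $D,D'$ as in (b), let
$$E=D_r\cup D\cup D'\cup\{u\}\in\mathcal D.$$
Apply (T2) to $(E,D)$ in the first stream and to $(E,D')$ in the second. Under $a_{-E}$, condition (b) then fails for this pair with probability at most $2\eta$.

By (T1) and (T2) for $(D_r,E)$, we have $a_{-D_r}\le e^{2\gamma}a_{-E}$ outside a set of $a_{-D_r}$-probability at most $\eta$. So the actual failure probability is at most $\eta+2e^{2\gamma}\eta\le4\eta$.

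A union bound over $r,D,D'$ gives $\delta/2$. Lemma 2.3(b) handles condition (a). The prefix released before stopping is therefore tame except with probability $\delta$.

*Step 2: $f\le ef'$ on tame transcripts.* Fix a tame $y_{\le t}$ with $t\ge1$. Choose small sets $D_*$ and $D_*'$ trusted in round $t$ for the two streams. They exist because $\lambda_t,\lambda_t'<14\Lambda$.

For a given order, split $[t]$ into $N$ maximal intervals on which $D_r$ is constant. An interval $(r_1,r_2]$ with value $D$ contributes the factor
$$\frac{\ell_{-D}(y_{\le r_2})}{\ell_{-D}(y_{\le r_1})}\le e^{4\gamma}\,\frac{\ell'_{-D_*'}(y_{\le r_2})}{\ell'_{-D_*'}(y_{\le r_1})}$$
to the density. This uses (b) at both endpoints, where empty transcripts have likelihood $1$. Multiply these bounds, average over the order, and argue symmetrically for the second stream. At $y_{\le t}$ we get
$$f\le\mathbb E[e^{4\gamma N}]\,\ell'_{-D_*'},\qquad f'\ge\mathbb E[e^{-4\gamma N'}]\,\ell_{-D_*}.$$

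List the small sets in decreasing order of how long they stay trusted along this transcript. The $i$-th set can be used only if it precedes the first $i-1$ in the secret order. These are the record events of a uniform permutation, so they are independent with probabilities $1/i$. Since $\ln|\mathcal D|\le43\Lambda^2$,
$$\mathbb E e^{4\gamma N}\le\exp\big((e^{4\gamma}-1)(1+\ln|\mathcal D|)\big)\le e^{0.44}.$$
The same bound holds for $N'$, so $\mathbb Ee^{-4\gamma N'}\ge e^{-0.44}$ by Jensen's inequality. One more use of (b) gives $f\le e^{0.88+2\gamma}f'\le ef'$.

*Step 3: stopping.* The density of releasing exactly $y_{\le t}$ is $f(y_{\le t})h(t)$, where $h(t)$ is computed from the scores that $y_{\le t}$ determines. Lemma 2.3(a) gives $h(t)\le eh'(t)$. Together with Steps 1 and 2, this proves $(2,\delta)$-DP.

**Utility.** We may take $\varepsilon_0$ equal to its upper bound.

*Removing adaptivity.* Generate each item of round $t$ as $\psi_t(\omega;y_{<t})$, where $\omega$ is its own uniform seed. Composing $A$ with these maps and the query strategy gives a mechanism on seeds. It is event-level $(\varepsilon_0,\delta_0)$-DP because $A$ is adaptively DP. Algorithm 1 evaluates $A$ only at the realized history and its one-step continuations, so it behaves identically on this composed mechanism. We may therefore assume a non-adaptive stream.

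*All sets stay trusted.* Except with probability $\beta/4$, each batch retains more than $43\Lambda$ users. Fix such a retained set, and fix the first set $D$ of the order. The run with density $\ell_{-D}$ then has exactly the target law.

For $E,E'\in\mathcal D$, the corresponding inputs differ by resampling at most $86\Lambda m$ fixed coordinates. Apply Lemma 3.1 to any fixed prefix drawn from $\ell_{-E}$. Its two likelihoods are $\gamma$-close except with probability $\zeta=2^{-C'\Lambda^2}$, where $C'\to\infty$ as $C\to\infty$.

By Markov's inequality, (T1) or (T2) fails for a given $(t,E,E')$ with probability at most $\zeta+\zeta/\eta$ under $\ell_{-E}$. Under $\ell_{-D}$, the probability is therefore at most
$$\zeta+e^\gamma(\zeta+\zeta/\eta)\le5\zeta/\eta.$$
Since $T|\mathcal D|^2/\eta=2^{O(\Lambda^2)}$, a union bound gives at most $\beta/4$ for large $C$.

Outside these events, all sets stay trusted and all scores are zero. By Lemma 2.3(b), Algorithm 1 then coincides with the run $\ell_{-D}$, except with further probability $\beta/4$. ∎

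## C Polynomial Time: Proof of Theorem 3.3

We have $\log R=O(\Lambda+\log C_1)$. For large $C_1$, Lemma 2.4 therefore gives $|D_t|\le L$ whenever $\lambda_t\le14\Lambda$. For the analysis, continue the probes and the sets $D_t$ after any stop, and put $D_0=\emptyset$ and $\lambda_0=0$.

**Privacy.** Again we prove $(3,\delta)$-DP without the retention step. Let $x$ and $x'$ differ in user $u$.

*Step 1: coupling.* Use the same $S_1,\dots,S_R$ for both streams, and the same probe whenever $u\notin S_i$. Adding weight $1$ on $u$ turns a fractional hitting set for one stream into one for the other. Hence $|\lambda_t-\lambda_t'|\le1$.

*Step 2: what the probes certify.* Let $\varphi_t(V)$ be the probability that a probe on $V$ fails by round $t$. Let $A_t(V)$ be the law with density $\ell_V(y_{\le t})$. By the definition of a probe,
$$A_t(V)\approx_{\gamma,\varphi_t(V)}A_t(V\setminus\{v\})\qquad\text{for all }v.\tag{1}$$

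Call $(t,D)$ *unsafe* if $|D|\le3L$ and $\mathbb E_S\,\varphi_t(S\setminus D)>\eta$. The set $S_i$ avoids $D$ with probability at least $1-3Lp=1/2$, and conditionally on this it has the law of $S\setminus D$. So for an unsafe pair, each probe avoids $D$ and fails by round $t$ with probability at least $\eta/2$.

Every unsafe pair has such a probe, except with probability $T(n+1)^{3L}e^{-R\eta/2}\le e^{-\Lambda}$. Since $D_t$ meets every failed set, in that case
$$\mathbb E_S\,\varphi_t(S\setminus D)\le\eta\qquad\text{whenever }D\supseteq D_t\text{ and }|D|\le3L.\tag{2}$$
Condition on the sets $S_i$ and on probes for which (2) holds for both streams. This excludes probability at most $\delta/2$. The scores and removal sets are now fixed, while $S$ and the monitor keep their original laws.

*Step 3: moving removals to the start.* Let $t^*$ be the last $t$ with $\lambda_t<13\Lambda$, and put
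$$F=D_{t^*}\cup D'_{t^*}\cup\{u\}.$$
Then $|F|\le3L$. Let $Q$ and $Q'$ be the laws of the first $t^*$ outputs when the monitor is ignored. We compare both with $Q_F=\mathbb E_S\,A_{t^*}(S\setminus F)$. This law is the same for the two streams because $u\in F$.

List $F$ as $v_1,v_2,\dots$ in order of the round $t_j$ in which $v_j$ enters $D_t$. Take $t_j=t^*+1$ if $v_j\notin D_{t^*}$. Let $F_j=\{v_1,\dots,v_j\}$, so that $F_{j-1}\supseteq D_{t_j-1}$.

For fixed $S$, let $Q^j$ be the law of the run that uses $S\setminus(D_t\cup F_j)$ in round $t$. Thus $Q^0$ is the real run, and $Q^{|F|}=A_{t^*}(S\setminus F)$.

Before round $t_j$, the runs $Q^{j-1}$ and $Q^j$ are ordinary runs of $A$ on $x[S\setminus F_{j-1}]$ and $x[S\setminus F_j]$. From round $t_j$ on, they use identical conditional laws. By (1) and post-processing,
$$Q^{j-1}\approx_{\gamma,\ \varphi_{t_j-1}(S\setminus F_{j-1})}Q^j.$$
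Moreover, $Q^{j-1}=Q^j$ if $v_j\notin S$.

We have $\Pr(|S\cap F|>\Lambda)\le(p|F|)^\Lambda\le2^{-\Lambda}$. Otherwise at most $\Lambda=1/\gamma$ steps are nontrivial. Chain these steps, average over $S$, and use (2). This gives $Q\approx_{1,\delta_1}Q_F$ with
$$\delta_1=2^{-\Lambda}+3eL\eta\le\delta/30.$$
The same argument applies to $Q'$, so $Q\approx_{2,\delta/8}Q'$.

*Step 4: stopping.* For an event $E$, let $E_t$ be the set of prefixes $y_{\le t}$ that lie in $E$ when padded with $\bot$. Under our conditioning, the monitor is independent of the run. By Lemma 2.3,
$$\Pr_x(E)\le\frac\delta4+\sum_{t\le t^*}h(t)Q(E_t)\le\frac\delta2+e^3\sum_{t\le t^*}h'(t)Q'(E_t)\le\frac\delta2+e^3\Pr_{x'}(E).$$
Averaging over the probes proves $(3,\delta)$-DP.

**Utility.** Take $\varepsilon_0$ equal to its upper bound. Split the users of a batch into two halves, each of size at least $\lfloor k/2\rfloor$. A given random set has no retained member in a given half with probability at most $\exp(-p\varepsilon\lfloor k/2\rfloor/25)$. Since $k\ge C\Lambda^5/\varepsilon$, all $R+1$ sets have two retained users in every batch, except with probability $\beta/4$. Fix such sets and retained users.

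The run of $A$ on $x[S]$ has exactly the target law. Each $x[S_i\setminus\{v\}]$ differs from $x[S_i]$ by resampling at most $m$ fixed coordinates. By Lemma 3.1, each comparison in a probe fails with probability at most
$$10m\delta_0/\varepsilon_0+10e^{-C^2\Lambda/32}.$$
There are at most $2RnT=2^{O(\Lambda)}$ comparisons. So for large $C$, no probe fails except with probability $\beta/4$. In that case $\lambda_t=0$ and $D_t=\emptyset$ throughout, and Lemma 2.3(b) completes the argument.

**Running time.** Each round advances at most $2Rn+1$ runs and updates at most two likelihoods for each. It also solves a linear program with $n$ variables and at most $R$ covering constraints, and applies Lemma 2.4. Finally, $R=\tilde O(1/\delta)$. ∎

## D Sums: Proof of Theorem 4.1

**Construction.** Put $\Phi_s(z)=(\phi_{t,s}(z))_{t\in[T]}$, with zero blocks for $t<s$. Let $\|w\|_t$ be the Euclidean norm of the first $t$ blocks of $w$. Let $\tau=C_2\sqrt{m\Lambda}$ for a large absolute constant $C_2$.

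Assign users independently and uniformly to $G=8\lceil26\Lambda/\varepsilon+1\rceil$ groups. Let $z_s^g$ be the first item of $B_s$ from group $g$, or a default item. Let $z_{s,u}$ be the item of user $u$ in round $s$. Define
$$b_u=\sum_{s:\,u\text{ in }B_s}\Phi_s(z_{s,u}),\qquad c_u^g=\sum_{s:\,u\text{ in }B_s}\Phi_s(z_s^g).$$
Thus $c_u^g$ is a substitute for $b_u$, built by group $g$ in the same rounds. Block $t$ of each vector is known in round $t$.

Let $N_{u,t}(w)$ count the groups $g$ with $\|w-c_u^g\|_t>\tau$. Let $\chi_{u,t}(w)$ equal $1$ when this count is at most $G/8$, equal $0$ when it is at least $G/4$, and be linear in between. Define $\hat b_u$ block by block:
$$\hat b_{u,t}=\chi_{u,t}(b_u)\,b_{u,t}+\big(1-\chi_{u,t}(b_u)\big)\frac{\sum_g\chi_{u,t}(c_u^g)\,c^g_{u,t}}{\sum_g\chi_{u,t}(c_u^g)},$$
where $0/0=0$. Let $\lambda_t$ be the least integer $j\ge0$ such that:

- all but at most $j$ users satisfy $N_{u,t}(b_u)\le j$; and
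- for every $u$, all but at most $j$ groups satisfy $N_{u,t}(c_u^g)\le j$.

Give $\varepsilon\lambda_t/2$ to the monitor. Until it stops, output $\sum_u\hat b_{u,t}+\mathcal N(0,\sigma^2I)$.

**Privacy.** Fix the groups, and change the items of a user $u^*$ in group $g^*$. Only $b_{u^*}$ and the vectors $c_u^{g^*}$ change. Hence $\lambda_t$, which is nondecreasing in $t$, changes by at most one. Let $t^*$ be the last $t\ge0$ with $\lambda_t<26\Lambda/\varepsilon$. Through round $t^*$, both scores are at most $G/8$, and all denominators above are at least $7G/8$.

Fix $u$, and choose $g_0\ne g^*$ such that $o=c_u^{g_0}$ has $N_{u,t^*}(o)\le G/8$. Suppose a vector $w$ has positive weight in a round $t\le t^*$ in either stream. Its count there is below $G/4$. So some $c_u^g$ with $g\ne g^*$ is within $\tau$ of both $w$ and $o$, and $\|w-o\|_t\le2\tau$.

Write $\hat b_{u,t}=\sum_w\pi_t(w)w_t$ as a convex combination. Treat the two versions of a changed vector as different vectors, each with weight zero in the other stream. Apply the last bound at the final round in which each $w$ has positive weight. This gives
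$$\|\hat b_u-\hat b_u'\|_{t^*}\le2\tau\sum_w\max_{t\le t^*}|\pi_t(w)-\pi_t'(w)|.\tag{3}$$

Every substitute has weight at most $8/(7G)$. So the sum in (3) is $O(1)$ for $u=u^*$.

Now let $u\ne u^*$. For every unchanged vector, $\chi_{u,t}$ changes by at most $8/G$, so the denominator changes by at most $9$. The weight of $b_u$ therefore changes by at most $8/G$, and that of each unchanged substitute by $O(1/G^2)$. The two versions of $c_u^{g^*}$ contribute $O(1/G)$. Hence the sum in (3) is $O(1/G)$.

Moreover, all but at most $G/4$ of the users $u\ne u^*$ have $\hat b_u=b_u=\hat b_u'$ through round $t^*$. Thus
$$\Big\|\sum_u\hat b_u-\sum_u\hat b_u'\Big\|_{t^*}=O(\tau).$$

The Gaussian mechanism is $(\varepsilon/2,\delta/2)$-DP for Euclidean sensitivity $\Delta$ once $\sigma$ is a large enough multiple of $\Delta\sqrt{\ln(1/\delta)}/\varepsilon$ [DR14, Theorem A.1]. This applies to the first $t^*$ outputs. Lemma 2.3 with $\Delta=\varepsilon/2$, combined as in Step 4 of Appendix C, gives $(\varepsilon,\delta)$-DP.

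**Utility.** For large $C$ we have $G\le k\le n$. Every group meets every batch, except with probability $GTe^{-k/G}\le\beta/4$.

In that case, the difference of any two of $b_u,c_u^1,\dots,c_u^G$ is a sum of at most $m$ independent mean-zero vectors of norm at most $2$. Its expected norm is at most $2\sqrt m$. By McDiarmid's inequality and a union bound over $n(G+1)^2$ pairs, all these norms are at most $\tau$, except with probability $\beta/4$.

Then $\lambda_t=0$ and $\hat b_u=b_u$ for all $t$ and $u$. Unless the monitor stops, which has probability at most $\beta/4$, the output is exactly the stated noisy sum. ∎
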